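# Adaptive estimation of the jump density of a compound Poisson process with unknown time-varying intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process is sampled with step $\Delta$ up to its $n$-th nonzero increment. Its intensity is an unknown function of time, and the mean number of jumps per step is at most a known constant $\Lambda$. We construct an estimator of the jump density, assumed square integrable, and prove a nonasymptotic $L^2$ oracle inequality. It extends the inequality obtained by Comte, Duval and Genon-Catalot (2014) for a constant intensity and a small step. Their remainder $\Delta^{2K+2}$ is replaced by a term of degree four in the finite differences of the probabilities of a nonzero increment. This term vanishes for a constant intensity. Suppose that the density lies in a Sobolev ball of index $\alpha$, with a bounded logarithmic moment if $\Lambda\ge\pi$, and that the intensity is bounded above and below and is $\beta$-Hölder on a time scale $h\ge\Delta$. We show that the minimax risk is then of order $n^{-2\alpha/(2\alpha+1)}+\Delta^2(\Delta/h)^{4\beta}$. The estimator attains this order without knowing $\alpha$, $\beta$ or $h$.

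**Keywords.** Compound Poisson process. Cox process. Decompounding. Minimax rate. Oracle inequality. Time-varying intensity.

**AMS Classification.** 62G07, 62C20, 60G55.

## 1. Introduction

Insurance claims, rainfall and the input of a queue are commonly modelled by sums of random jumps. In these applications the rate of the jumps changes with the hour or the season. We therefore consider

$$X_t=\sum_{k=1}^{N_t}\xi_k,\tag{1}$$

where $N$ is a Poisson process with an unknown intensity function $c(t)\ge0$, and the $\xi_k$ are i.i.d. with density $f$ and independent of $N$. For a sampling step $\Delta$ and $j\ge1$, set

$$Y_j=X_{j\Delta}-X_{(j-1)\Delta},\quad I_j=1_{\{Y_j\ne0\}},\quad \lambda_j=\int_{(j-1)\Delta}^{j\Delta}c(t)\,dt,\quad p_j=1-e^{-\lambda_j}.\tag{2}$$

Let $S_1<S_2<\cdots$ be the indices of the nonzero increments, and let $Z_i=Y_{S_i}$. The aim is to estimate $f$ from $(S_i,Z_i)_{i\le n}$. Our standing assumption is that, for a known $\Lambda\in(0,\infty)$,

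$$\sup_j\lambda_j\le\Lambda,\qquad\sum_j\lambda_j=\infty.\tag{H}$$

We write $\|\cdot\|$ for the $L^2$ norm and $f^*(u)=\int e^{\mathrm iux}f(x)dx$. The function with Fourier transform $f^*1_{[-\pi\ell,\pi\ell]}$ is denoted by $f_\ell$.

For a constant intensity, this is the decompounding problem of Buchmann and Grübel (2003) and van Es *et al.* (2007). Duval (2013) inverts the compounding operator by a series of convolution powers, truncated after $K+1$ terms. Building on this, Comte *et al.* (2014, Theorem 4.1) construct an adaptive estimator such that

$$\mathbb E\|\widehat f_{K,\hat\ell}-f\|^2\le4\min_{1\le\ell\le n}\Big(\|f-f_\ell\|^2+\kappa\frac\ell n\Big)+C\Delta^{2K+2}+\frac Cn.\tag{3}$$

They assume that $f$ is bounded, that $c$ is a constant in a known interval $[c_0,c_1]$, and that $c_1\Delta\le(\log2)/2$.

Later work removed the restriction on the step. Coca (2018) obtains adaptive minimax rates in $L^p$ for any bounded step. For $p=2$ he needs a logarithmic moment of order greater than one. Duval and Kappus (2019) also allow a slowly growing step, with a known intensity, moment conditions and a logarithmic loss. Both papers assume a constant intensity.

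Other departures from the homogeneous Poisson model have been studied. Belomestny *et al.* (2024) allow a general but known law for the number of jumps. Comte *et al.* (2015) observe independent paths, each with a random intensity that is constant in time. For time-changed Lévy processes, Figueroa-López (2009) uses the first order approximation in small time, while Belomestny (2011) works at low frequency with a multivariate Lévy process having independent components.

A varying intensity changes the problem at first order in $\Delta$. For small $\Delta$, the proportion of nonzero increments that contain two jumps is about $\sum\lambda_j^2/(2\sum\lambda_j)$. A constant intensity model predicts half the average of the $\lambda_j$ instead. For a nonconstant periodic intensity, however smooth, the two differ by a quantity of order $\Delta$, and a larger $K$ does not correct this. Estimating $c$ first does not help either. When $c$ varies on a unit time scale, a window on which it is nearly constant contains few jumps.

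In this paper, we prove an inequality of the form (3) under (H) alone, for every $f\in L^2$. Let $\nabla p_j=p_{j+1}-p_j$ and

$$\rho_r=\frac1n\sum_{j=1}^{S_n}(\nabla^rp_j)^2,\qquad r\ge1.\tag{4}$$

In Theorem 4.1, the remainder $\Delta^{2K+2}$ becomes $\mathbb E\rho_r^2$, and one estimator satisfies the bound for all $r$ at once. The squared bias has coefficient one. The tails of $f$ play no role if $\Lambda<\pi$. Otherwise they enter the term of order $1/n$ through the logarithm of one quantile.

Theorem 4.2 shows that the new remainder has the right order. Consider a Sobolev ball of index $\alpha$, with a logarithmic moment bound if $\Lambda\ge\pi$, and intensities in $[c_0,c_1]$ that are $\beta$-Hölder on a time scale $h\ge\Delta$. The minimax risk is then of order

$$n^{-2\alpha/(2\alpha+1)}+\Delta^2(\Delta/h)^{4\beta}.\tag{5}$$

For a constant intensity we recover the known rate. To our knowledge, the oracle inequality for varying intensities and the rate (5) are new.

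The construction has two parts. First, we estimate sums of powers of the $p_j$ with a bias that is quadratic in the error of extrapolating $p_j$ from other time steps. Second, we sort the $Z_i$ by the number of nonzero increments just before them. This makes the unknown compounding map locally invertible for any $\Lambda$.

Several ingredients come from elsewhere. Cancelling the first order bias of a functional is classical (Bickel and Ritov, 1988), and Newey and Robins (2018) combine it with several independent preliminary estimates. The exponent $4\beta$, and the use of a random nuisance function in the lower bound, have analogues in variance estimation with an unknown mean (Wang *et al.*, 2008). Our extrapolation weights follow Seeley (1964). The confounding of mixed and compound Poisson laws goes back to Feller (1943). The continuity argument used for $\Lambda\ge\pi$ adapts the distinguished logarithm used by van Es *et al.* (2007). The penalized criterion, and its treatment by Talagrand's inequality, follow Comte *et al.* (2014).

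Section 2 describes the observations and the compounding map. Section 3 estimates this map. Section 4 defines the estimator of $f$ and states the two theorems. Section 5 discusses their scope. The proofs are in Section 6, and two auxiliary inequalities are in Section 7.

## 2. Preliminary results

Assumption (H) holds throughout. Unless otherwise stated, $C$ denotes a constant depending only on $\Lambda$, and $C_r$ a constant depending only on $\Lambda$ and $r$. Let $\bar p=1-e^{-\Lambda}$ and let $\mathbb D$ be the closed unit disc of $\mathbb C$. For $0\le p\le\bar p$ and $z\in\mathbb D$, put

$$Q(p,z)=\frac{(1-p)^{1-z}-(1-p)}p=\sum_{k\ge1}q_k(z)p^{k-1},\tag{6}$$

where $q_1(z)=z$ and $q_k(z)=(z-1)z(z+1)\cdots(z+k-2)/k!$ for $k\ge2$. Note that $|q_k(z)|\le|z|$ on $\mathbb D$.

**Proposition 2.1.** *The $I_j$ are independent Bernoulli variables with parameters $p_j$. We have $S_n<\infty$ a.s. and $\mathbb E\sum_{j\le S_n}p_j=n$. Given $\mathcal I=\sigma(I_j,\,j\ge1)$, the $Z_i$ are independent. The conditional density $g^{(i)}$ of $Z_i$ has Fourier transform $Q(p_{S_i},f^*)$ and satisfies*

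$$g^{(i)}\ge e^{-\Lambda}f,\qquad\|g^{(i)}\|\le\|f\|.$$

We now fix some constants, all determined by $\Lambda$. Let $\delta=2$ if $\Lambda<\pi$, and $\delta=\pi/\Lambda$ otherwise. With $\lambda=-\log(1-p)$, define

$$D(p,z,z')=\frac{Q(p,z)-Q(p,z')}{z-z'}=\frac{\lambda e^{\lambda z'}}{e^\lambda-1}\cdot\frac{e^{\lambda(z-z')}-1}{\lambda(z-z')}.$$

Since $\Lambda\delta<2\pi$, this function, extended by continuity, is smooth and has no zero on the compact set where $0\le p\le\bar p$, $z,z'\in\mathbb D$ and $|z-z'|\le\delta$. Hence there is $M\ge1$ such that, on this set,

$$\frac1{|D(p,z,z')|}\le M,\qquad\Big|\frac{D(p,z,z')}{D(p',z,z')}-1\Big|\le M|p-p'|.\tag{7}$$

Set

$$A=\lceil8M^2\rceil,\qquad\eta=\frac\delta{20M},\qquad\gamma=\frac\eta{40(1+\Lambda)}.$$

Let $a_j=I_{j-1}+\dots+I_{j-A}$, with $I_j=0$ for $j\le0$. For $a=0,\dots,A$, define

$$\hat g_a^*(u)=\frac1n\sum_{i=1}^n1_{\{a_{S_i}=a\}}e^{\mathrm iuZ_i},\qquad G_a(z)=\frac1n\sum_{i=1}^n1_{\{a_{S_i}=a\}}Q(p_{S_i},z).\tag{8}$$

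We regard $\hat g^*(u)$ and $G(z)$ as vectors of $\mathbb C^{A+1}$, with the norm $|x|_1=\sum_a|x_a|$. By Proposition 2.1,

$$\nu(u)=\hat g^*(u)-G(f^*(u))$$

is centered given $\mathcal I$. We call $G$ the compounding map. The next result shows that it can be inverted locally.

**Proposition 2.2.** *There is an event $\Omega_1$ such that $\mathbb P(\Omega_1^c)\le C_r(n^{-1}+\mathbb E\rho_r^2)$ for every $r\ge1$, and on which*

$$|z-z'|\le2M\,|G(z)-G(z')|_1\quad\text{for all }z,z'\in\mathbb D\text{ with }|z-z'|\le\delta.\tag{9}$$

To control the noise $\nu$, put

$$E_\ell^2=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}|\nu(u)|_1^2\,du,\qquad x_f=\inf\{x\ge2:\mathbb P(|\xi_1|>x)\le\gamma\}.$$

**Proposition 2.3.** *Let $f\in L^2$.*

*(i) There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C(1+\|f\|^4)/n$ such that*

$$E_\ell^2\le4(A+1)^2\frac\ell n+\Xi,\qquad\ell=1,\dots,2n.$$

*(ii) We have $\mathbb P\big(\sup_{|u|\le\pi n}|\nu(u)|_1>\eta\big)\le C(\log x_f)/n$.*

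## 3. Estimation of the compounding map

By (6),

$$G_a(z)=\sum_{k\ge1}m_{a,k}\,q_k(z),\qquad m_{a,k}=\frac1n\sum_{j\le S_n}1_{\{a_j=a\}}I_jp_j^{k-1}.$$

We therefore need observable variables whose means are close to $p_j^k$.

For an even integer $B\ge2$, define weights $w_i$ through the entire function

$$W(x)=\sum_{i\ge0}w_ix^i=\prod_{l\ge1}\frac{1-xB^{-l}}{1-B^{-l}}.$$

Its coefficients alternate in sign, $W(1)=1$, and $W(B^l)=0$ for $l\geq1$. Thus

$$\sum_iw_i=1,\qquad\sum_iw_iB^{il}=0\ \ (l\ge1),\qquad\sum_i|w_i|x^i=W(-x)<\infty\ \ (x>0).\tag{10}$$

The number $\omega=\sum_i|w_i|=W(-1)$ tends to $1$ as $B\to\infty$. We fix the smallest even $B$ such that

$$\theta:=\omega\sqrt{\bar p}<1.$$

Let $\tilde I_j=I_j1_{\{j\le S_n\}}$. For $j,b,k\ge1$, set

$$U_{j,b}=\sum_{i\ge0}w_i\tilde I_{j+(2b-1)B^i},\qquad V_{j,k}=\tilde I_j\sum_{b=1}^k\ \prod_{b'\le k,\ b'\ne b}U_{j,b'}-(k-1)\prod_{b=1}^kU_{j,b}.\tag{11}$$

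Since $B$ is even, the lags $(2b-1)B^i$ are all distinct. Apart from the truncation at $S_n$, the variables $U_{j,1},U_{j,2},\dots$ are thus independent extrapolations of $p_j$. The form of $V_{j,k}$ cancels their biases to first order. Define

$$\hat m_{a,k}=\frac1n\sum_{j\le S_n}1_{\{a_j=a\}}V_{j,k},\qquad\widehat G_a(z)=\sum_{k\ge1}\hat m_{a,k}\,q_k(z).$$

Every monomial of $V_{j,k}$ involves $k$ distinct time steps. Hence $V_{j,k}=0$ for $k>n$, and $\widehat G_a$ is a polynomial.

**Proposition 3.1.** *Let $\varepsilon=\sum_{a=0}^A\sum_{k\ge1}|\hat m_{a,k}-m_{a,k}|$. Then*

$$|\widehat G(z)-G(z)|_1\le\varepsilon|z|\quad\text{on }\mathbb D,\tag{12}$$

*and $\mathbb E\varepsilon^2\le C_r(n^{-1}+\mathbb E\rho_r^2)$ for every $r\ge1$.*

## 4. Estimation of $f$

For $0\le u\le\pi n$, we estimate $f^*(u)$ by

$$\hat\varphi(u)\in\arg\min_{z\in\mathbb D_u}|\widehat G(z)-\hat g^*(u)|_1,$$

breaking ties lexicographically. We extend $\hat\varphi$ to negative $u$ by conjugation. If $\Lambda<\pi$, we take $\mathbb D_u=\mathbb D$.

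If $\Lambda\ge\pi$, a branch of the inverse has to be chosen. Fix a sequence that is dense, for the uniform norm, among the continuous functions $\zeta:[0,\pi n]\to\mathbb D$ with $\zeta(0)=1$. Let $\zeta$ be its first element such that

$$\sup_{0\le u\le\pi n}|\widehat G(\zeta(u))-\hat g^*(u)|_1<3\eta,\tag{13}$$

and let $\zeta\equiv1$ if there is none. We then take $\mathbb D_u=\{z\in\mathbb D:|z-\zeta(u)|\le\delta/2\}$.

In both cases, with $\mathrm{pen}(\ell)=\kappa\ell/n$, put

$$\hat f_\ell(x)=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}e^{-\mathrm iux}\hat\varphi(u)\,du,\qquad\hat\ell\in\arg\min_{\ell\in\{1,\dots,n\}}\big\{-\|\hat f_\ell\|^2+\mathrm{pen}(\ell)\big\}.$$

A last step limits the loss when the inversion fails. Let $\tilde g$ have Fourier transform $n^{-1}\sum_{i\le n}e^{\mathrm iuZ_i}1_{\{|u|\le2\pi n\}}$. Our estimator is

$$\hat f=\hat f_{\hat\ell}\,\min\big(1,\widehat R/\|\hat f_{\hat\ell}\|\big),\qquad\widehat R=2e^\Lambda\big(\|\tilde g\|+3A+3\big).\tag{14}$$

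It depends only on the data, $\Lambda$ and $\kappa$.

**Theorem 4.1.** *Assume (H) and $f\in L^2$. Let $\tau(f)=0$ if $\Lambda<\pi$, and $\tau(f)=\log x_f$ otherwise. If $\kappa\ge\kappa_0:=800M^2(A+1)^2$, then for all integers $n,r\ge1$,*

$$\mathbb E\|\hat f-f\|^2\le\min_{1\le\ell\le n}\big\{\|f-f_\ell\|^2+3\,\mathrm{pen}(\ell)\big\}+C_r(1+\|f\|^2)\Big(\mathbb E\rho_r^2+\frac{1+\|f\|^4+\tau(f)}n\Big).\tag{15}$$

*The same bound holds if $N$ is a Cox process whose random intensity $c$ satisfies (H) a.s., with $(c,N)$ independent of the jumps.*

For a constant intensity, $\rho_r=0$. Taking $\Lambda=(\log2)/2$, we then obtain (3), with a larger numerical value of $\kappa_0$, but without the term $\Delta^{2K+2}$, the boundedness of $f$ or the lower bound $c_0$. The quantity $\tau(f)$ is finite for every density, and Markov's inequality gives

$$\tau(f)\le\gamma^{-1}\int\log(2+|x|)f(x)\,dx.\tag{16}$$

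Many nonconstant intensities also have $\mathbb E\rho_1^2=O(1/n)$, even at a fixed step. If $c$ is monotone, then $\rho_1\le1/n$. If $c$ is piecewise constant with at most $\sqrt n$ change points, at unknown locations, then $\rho_1\le2/\sqrt n$. The following bound covers other cases.

**Proposition 4.1.** *In the Poisson or the Cox case, suppose that $p_j\ge\underline p>0$ a.s. for all $j$. Then*

$$\mathbb E\rho_r^2\le2\underline p^{-2}\sup_j\mathbb E(\nabla^rp_j)^4.$$

For example, let $c$ be a random process with values in $[c_0,c_1]\subset(0,\infty)$ such that $\mathbb E|c(t)-c(t')|^4\le L|t-t'|^2$. Then $\mathbb E(\nabla p_j)^4\le L\Delta^6$, so the remainder is $O(\Delta^4)$. No stationarity or mixing is needed.

We turn to optimality. Let $\mathcal S(\alpha,R,R')$ be the set of densities such that

$$\int(1+u^2)^\alpha|f^*(u)|^2du\le R,\qquad\int\log(2+|x|)f(x)\,dx\le R'.$$

The value $R'=\infty$ gives the full Sobolev ball. Fix $0<c_0<c_1$ and $L>0$, and for $\beta>0$ put $r=\lceil\beta\rceil$. Let $\mathcal C(\beta,h)$ be the set of intensities $c(t)=\psi(t/h)$, where $\psi:[0,\infty)\to[c_0,c_1]$ satisfies

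$$\|\psi^{(k)}\|_\infty\le L\quad(1\le k<r),\qquad|\psi^{(r-1)}(x)-\psi^{(r-1)}(y)|\le L|x-y|^{\beta-r+1}.$$

**Theorem 4.2.** *Let $\alpha,\beta,R>0$. There is a finite $R_0=R_0(\alpha,R)$ with the following property. Let $R'\in[R_0,\infty]$, with $R'<\infty$ if $\Lambda\ge\pi$. Then, for all $n\ge1$ and all $\Delta,h$ such that $0<\Delta\le h$ and $c_1\Delta\le\Lambda$,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal S(\alpha,R,R'),\ c\in\mathcal C(\beta,h)}\mathbb E\|\tilde f-f\|^2\ \asymp\ n^{-2\alpha/(2\alpha+1)}+\Delta^2(\Delta/h)^{4\beta}.$$

*The infimum is over all estimators based on $(S_i,Z_i)_{i\le n}$, and the implied constants do not depend on $n$, $\Delta$ or $h$. The estimator (14), with any fixed $\kappa\ge\kappa_0$, attains this order.*

Over these classes, the rate of direct observation is therefore attainable if and only if $\Delta(\Delta/h)^{2\beta}=O(n^{-\alpha/(2\alpha+1)})$.

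For $h=1$, the second term is $\Delta^{4\beta+2}$. It has the form of the remainder in (3) with $K=2\beta$, but here no estimator can avoid it. For a fixed step and $h=n$, the intensity evolves on the scale of the whole record. The rate is then $n^{-2\alpha/(2\alpha+1)}+n^{-4\beta}$, and $\beta=1/4$ gives the direct rate for every $\alpha$.

## 5. Concluding remarks

Theorem 4.1 involves the sampling times only through $(\lambda_j)$. It therefore applies to irregular deterministic sampling times satisfying (H), even if these times are not recorded.

The theorem also gives a bound for a fixed number $J$ of increments, if a lower bound $p_j\ge\underline p$ is known and $J\underline p\ge2$. Take $n=\lfloor J\underline p/2\rfloor$ and return $0$ when $S_n>J$. By Chernoff's inequality, this adds at most $\|f\|^2e^{-n/4}$ to (15).

The results have some limits. They concern the $L^2$ loss and a fixed, known $\Lambda$, so they do not cover the other losses of Coca (2018) or the growing steps of Duval and Kappus (2019). The constants have not been optimized, and we have made no numerical study. We have not determined whether $\tau(f)$ can be removed when $\Lambda\ge\pi$. Finally, the proofs use the independence of the $I_j$ given the intensity, so they do not treat self-exciting arrivals.

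## 6. Proofs

### 6.1. Proof of Proposition 2.1

The increments are independent, and $Y_j$ is a sum of a Poisson$(\lambda_j)$ number of jumps. As the jumps have a density, $Y_j=0$ a.s. exactly when this number is zero. Since $p_j\ge e^{-\Lambda}\lambda_j$, the Borel–Cantelli lemma gives $S_n<\infty$ a.s. The event $\{j\le S_n\}$ depends only on $I_1,\dots,I_{j-1}$, so

$$\mathbb E\sum_{j\le S_n}p_j=\mathbb E\sum_{j\le S_n}I_j=n.$$

Given $\mathcal I$, the $Y_j$ remain independent. On $\{I_j=1\}$, the conditional density of $Y_j$ is

$$\sum_{m\ge1}\frac{\lambda_j^m}{m!\,(e^{\lambda_j}-1)}f^{\star m}.$$

Its Fourier transform is $Q(p_j,f^*)$. The weights sum to one, the first is at least $e^{-\Lambda}$, and $\|f^{\star m}\|\le\|f\|$. □

### 6.2. Proof of Proposition 2.2

Let $T_j=I_j(a_j/A-p_j)^2$ and

$$\Omega_1=\Big\{\frac1n\sum_{j\le S_n}T_j\le\frac1{4M^2}\Big\}.$$

Fix $z,z'$ as in (9). Write $D(p)=D(p,z,z')$ and $y_a=\min(a/A,\bar p)$. Then

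$$\sum_{a=0}^A\frac{G_a(z)-G_a(z')}{D(y_a)}=(z-z')\,\frac1n\sum_{j\le S_n}I_j\frac{D(p_j)}{D(y_{a_j})}.$$

We have $|y_{a_j}-p_j|\le|a_j/A-p_j|$. By (7) and the Cauchy–Schwarz inequality, the average on the right is within $1/2$ of $1$ on $\Omega_1$. The left side has modulus at most $M|G(z)-G(z')|_1$. This proves (9).

It remains to bound $\mathbb P(\Omega_1^c)$. The variable $T_{j+A}$ is a function of $I_j,\dots,I_{j+A}$. Splitting into variance and squared bias gives

$$\mathbb ET_{j+A}\le\frac{p_{j+A}}{4A}+A\sum_{l=0}^{A-1}(\nabla p_{j+l})^2.$$

Put $P=\sum_{j\le S_n}p_j$ and $\Phi=n^{-1}\sum_{j\le S_n}(T_{j+A}-\mathbb ET_{j+A})$. Lemma 7.1 yields $\mathbb E(P-n)^2\le n$ and $\mathbb E\Phi^2\le C/n$. Since $\sum_{j\le S_n}T_j\le A+\sum_{j\le S_n}T_{j+A}$ and $A\ge8M^2$, on $\{P\le2n\}$ we have

$$\frac1n\sum_{j\le S_n}T_j\le\frac1{16M^2}+A^2\rho_1+|\Phi|+\frac Cn.\tag{17}$$

To compare $\rho_1$ with $\rho_r$, let $x_j=p_j$ for $1\le j\le S_n$ and $x_j=0$ elsewhere on $\mathbb Z$. Parseval's identity and Hölder's inequality give, for the norm of $\ell^2(\mathbb Z)$,

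$$\|\nabla x\|^2\le\|x\|^{2-2/r}\,\|\nabla^rx\|^{2/r}.$$

Also $\|x\|^2\le P$, $\ n\rho_1\le\|\nabla x\|^2+1$, and $\|\nabla^rx\|^2\le n\rho_r+2r4^r$. Hence, on $\{P\le2n\}$,

$$\rho_1\le n^{-1}+2\big(\rho_r+2r4^r/n\big)^{1/r}.$$

By (17), there are $n_r$ and $t_r>0$, depending only on $\Lambda$ and $r$, such that for $n\ge n_r$,

$$\Omega_1^c\subset\{P>2n\}\cup\{|\Phi|>1/(16M^2)\}\cup\{\rho_r>t_r\}.$$

Chebyshev's inequality gives the claim. For $n<n_r$, it suffices to take $C_r\ge n_r$. □

### 6.3. Proof of Proposition 2.3

We argue conditionally on $\mathcal I$.

(i) Let $E_{\ell,a}^2=(2\pi)^{-1}\int_{-\pi\ell}^{\pi\ell}|\nu_a(u)|^2du$. By Parseval's identity,

$$E_{\ell,a}=\sup_t\Big|\frac1n\sum_{i=1}^n1_{\{a_{S_i}=a\}}\big(t(Z_i)-\mathbb Et(Z_i)\big)\Big|.$$

Here $t$ ranges over a countable dense set of real functions with $\|t\|\le1$ and with $t^*$ supported in $[-\pi\ell,\pi\ell]$. We have

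$$\|t\|_\infty\le\sqrt\ell,\qquad\mathbb Et(Z_i)^2\le\|t\|_\infty\|t\|\,\|g^{(i)}\|\le\sqrt\ell\,\|f\|,\qquad\mathbb EE_{\ell,a}^2\le\frac\ell n.$$

Apply Lemma 7.2 to the pairs $(Z_i,1_{\{a_{S_i}=a\}})$. It gives

$$\mathbb E\Big(E_{\ell,a}^2-\frac{4\ell}n\Big)_+\le C\Big(\frac{\sqrt\ell\,\|f\|}ne^{-\sqrt\ell/(C\|f\|)}+\frac\ell{n^2}e^{-\sqrt n/C}\Big).$$

The sum of these bounds over $\ell\le2n$ is at most $C(1+\|f\|^4)/n$. Since $E_\ell^2\le(A+1)\sum_aE_{\ell,a}^2$, we can take

$$\Xi=(A+1)\sum_{a=0}^A\sum_{\ell=1}^{2n}\big(E_{\ell,a}^2-4\ell/n\big)_+.$$

(ii) The number of jumps in $Z_i$ has mean $\lambda_{S_i}/p_{S_i}\le1+\Lambda$. If $|Z_i|>x_f/\gamma$, then either this number exceeds $1/\gamma$, or some jump exceeds $x_f$ in modulus. Therefore

$$\mathbb P(|Z_i|>x_f/\gamma)\le2\gamma(1+\Lambda).$$

Put $\chi_i=\gamma+2\cdot1_{\{|Z_i|>x_f/\gamma\}}$, so that $\mathbb E\chi_i\le\eta/8$. Whenever $|u-u'|\le\gamma^2/x_f$,

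$$|\nu(u)-\nu(u')|_1\le\frac1n\sum_{i=1}^n(\chi_i+\mathbb E\chi_i).$$

By Hoeffding's inequality, the right side exceeds $\eta/2$ with probability at most $e^{-n/C}$. The same inequality gives $\mathbb P(|\nu(u)|_1>\eta/2)\le Ce^{-n/C}$ for each fixed $u$.

A grid of mesh $\gamma^2/x_f$ in $[-\pi n,\pi n]$ has at most $Cnx_f$ points. The probability in (ii) is thus at most $\min(1,Cnx_fe^{-n/C})$. Treating the cases $\log x_f\ge n/(2C)$ and $\log x_f<n/(2C)$ separately gives the result. □

### 6.4. Proof of Proposition 3.1

Inequality (12) follows from $|q_k(z)|\le|z|$.

Fix $a$ and put $H_j=1_{\{a_j=a\}}$, which depends only on $I_1,\dots,I_{j-1}$. Let $V^\circ_{j,k}$ be defined by (11) with $I$ in place of $\tilde I$, and let $v_{j,k}=\mathbb EV^\circ_{j,k}$. Then $n(\hat m_{a,k}-m_{a,k})=\Sigma_1+\Sigma_2-\Sigma_3$, where

$$\Sigma_1=\sum_{j\le S_n}H_j(V_{j,k}-v_{j,k}),\quad\Sigma_2=\sum_{j\le S_n}H_j(v_{j,k}-p_j^k),\quad\Sigma_3=\sum_{j\le S_n}H_jp_j^{k-1}(I_j-p_j).$$

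*The stochastic terms.* Lemma 7.1 with $d=0$ gives $(\mathbb E\Sigma_3^2)^{1/2}\le\theta^{k-1}\sqrt n$.

For $\Sigma_1$, expand

$$V^\circ_{j,k}=\sum_O\mu_O\prod_{o\in O}I_{j+o}.$$

The sum runs over the sets $O\subset\{0,1,2,\dots\}$ with $k$ elements, and the coefficients do not depend on $j$. Bounding the largest lag by the sum of the lags, we get from (10)

$$\sum_O|\mu_O|(1+\max O)\le(2k-1)\big(\omega^k+k^2W(-B)\omega^{k-1}\big)\le Ck^3\omega^{k-1}.$$

Fix $O$, and put $d=\max O$ and $T_j=\prod_{o\in O}I_{j+o}$. The corresponding monomial of $V_{j,k}$ is $T_j1_{\{j+d\le S_n\}}$, and $\mathbb ET_j\le\bar p^{\,k-1}p_{j+d}$. The two bounds of Lemma 7.1 give

$$\Big(\mathbb E\Big[\sum_{j\le S_n}H_j\big(T_j1_{\{j+d\le S_n\}}-\mathbb ET_j\big)\Big]^2\Big)^{1/2}\le3(1+d)\sqrt{n\bar p^{\,k-1}}.$$

By Minkowski's inequality,

$$(\mathbb E\Sigma_1^2)^{1/2}\le Ck^3\theta^{k-1}\sqrt n.\tag{18}$$

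*The bias term.* For $k=1$ we have $\Sigma_2=0$. Let $k\ge2$, and set

$$u_{j,b}=\sum_iw_i\,p_{j+(2b-1)B^i},\qquad e_{j,b}=u_{j,b}-p_j.$$

By independence, $v_{j,k}=F(u_{j,1},\dots,u_{j,k})$, where

$$F(u)=p_j\sum_{b=1}^k\prod_{b'\ne b}u_{b'}-(k-1)\prod_{b=1}^ku_b.$$

At $(p_j,\dots,p_j)$, the function $F$ equals $p_j^k$ and its gradient vanishes. Both $p_j$ and $|u_{j,b}|$ are at most $\omega\bar p\le\theta$. On $[-\theta,\theta]^k$, every second derivative of $F$ is bounded by $2k\theta^{k-2}$. Taylor's formula therefore gives

$$|v_{j,k}-p_j^k|\le k^2\theta^{k-2}\sum_{b=1}^ke_{j,b}^2.\tag{19}$$

For an integer $d\ge1$, Newton's formula reads

$$p_{j+d}=\sum_{l=0}^{r-1}\binom dl\nabla^lp_j+\sum_{m=0}^{d-r}\binom{d-1-m}{r-1}\nabla^rp_{j+m}.$$

The coefficients of the last sum are nonnegative and add up to $\binom dr\le d^r$. Apply the formula with $d=d_i=(2b-1)B^i$, multiply by $w_i$, and sum over $i$. Since $\binom dl$ is a polynomial in $d$, (10) gives $\sum_iw_i\binom{d_i}l=1_{\{l=0\}}$. Only the last sum therefore contributes to $e_{j,b}$.

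Moreover, $\sum_{j\le S_n}(\nabla^rp_{j+m})^2\le n\rho_r+4^rm$. Minkowski's inequality and (10) now yield

$$\Big(\sum_{j\le S_n}e_{j,b}^2\Big)^{1/2}\le\sum_i|w_i|\,d_i^{\,r}\,(n\rho_r+4^rd_i)^{1/2}\le C_r\,b^{r+1/2}(n\rho_r+1)^{1/2}.$$

With (19), this gives

$$|\Sigma_2|\le C_r\,k^{2r+4}\theta^{k-2}(n\rho_r+1).\tag{20}$$

As $\theta<1$, the bound on $\Sigma_3$ and the bounds (18) and (20) are summable in $k$. Summing over $k$ and $a$ gives $(\mathbb E\varepsilon^2)^{1/2}\le C_r\big(n^{-1/2}+(\mathbb E\rho_r^2)^{1/2}\big)$. □

### 6.5. Proof of Theorem 4.1

The Cox case follows from the Poisson case by conditioning on $c$, so we assume that $c$ is deterministic.

Let $\Omega=\Omega_1\cap\{\varepsilon\le\eta\}\cap\{\Xi\le1\}$. If $\Lambda\ge\pi$, we also require in $\Omega$ that $\sup_{|u|\le\pi n}|\nu(u)|_1\le\eta$. By Propositions 2.2, 2.3 and 3.1,

$$\mathbb P(\Omega^c)\le C_r\Big(\mathbb E\rho_r^2+\frac{1+\|f\|^4+\tau(f)}n\Big).\tag{21}$$

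We work on $\Omega$ until the last step.

*Choice of the branch.* We claim that $f^*(u)\in\mathbb D_u$ for all $u\in[0,\pi n]$. Only the case $\Lambda\ge\pi$ needs proof.

By (12), $|\widehat G(f^*(u))-\hat g^*(u)|_1\le2\eta$ for all such $u$. Since $\widehat G$ is uniformly continuous on $\mathbb D$, some element of the dense sequence satisfies (13). The selected $\zeta$ then satisfies

$$|G(\zeta(u))-G(f^*(u))|_1<5\eta.$$

If $|\zeta(u)-f^*(u)|=\delta/2$ at some point, (9) would give $\delta/2<10M\eta=\delta/2$, which is impossible. The function $\zeta-f^*$ is continuous and vanishes at $0$. Its modulus thus stays below $\delta/2$, which proves the claim.

*Error of the inversion.* Write $z=f^*(u)$ and $\hat z=\hat\varphi(u)$. Both points belong to $\mathbb D_u$, so $|\hat z-z|\le\delta$ and

$$|\widehat G(\hat z)-\hat g^*(u)|_1\le|\widehat G(z)-\hat g^*(u)|_1\le\varepsilon|z|+|\nu(u)|_1.$$

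Using (12) again, we get

$$|G(\hat z)-G(z)|_1\le\varepsilon|\hat z-z|+2\varepsilon|z|+2|\nu(u)|_1.$$

Since $2M\varepsilon\le1/5$, inequality (9) gives $|\hat z-z|\le5M(|\nu(u)|_1+\varepsilon|z|)$. The same bound holds for negative $u$ by conjugation.

Put $d_\ell=\hat f_\ell-f_\ell$ and $\Theta=50M^2(\Xi+\varepsilon^2\|f\|^2)$. By Proposition 2.3(i) and the choice of $\kappa_0$,

$$\|d_\ell\|^2\le\tfrac14\mathrm{pen}(\ell)+\Theta,\qquad\ell=1,\dots,n.\tag{22}$$

*Choice of the cutoff.* Fix $\ell$. We use repeatedly the orthogonality of functions whose Fourier transforms have disjoint supports.

If $\hat\ell\le\ell$, the definition of $\hat\ell$ gives $\|\hat f_\ell-\hat f_{\hat\ell}\|^2\le\mathrm{pen}(\ell)$. Hence $\|f_\ell-f_{\hat\ell}\|^2\le2\,\mathrm{pen}(\ell)+2\|d_\ell-d_{\hat\ell}\|^2$, and

$$\|\hat f_{\hat\ell}-f\|^2=\|f-f_\ell\|^2+\|f_\ell-f_{\hat\ell}\|^2+\|d_{\hat\ell}\|^2\le\|f-f_\ell\|^2+2\,\mathrm{pen}(\ell)+2\|d_\ell\|^2.$$

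If $\hat\ell>\ell$, then

$$\mathrm{pen}(\hat\ell)-\mathrm{pen}(\ell)\le\|\hat f_{\hat\ell}-\hat f_\ell\|^2\le2\|f_{\hat\ell}-f_\ell\|^2+2\|d_{\hat\ell}\|^2.$$

It follows that

$$\begin{aligned}\|\hat f_{\hat\ell}-f\|^2&=\|f-f_\ell\|^2-\|f_{\hat\ell}-f_\ell\|^2+\|d_{\hat\ell}\|^2\\&\le\|f-f_\ell\|^2+\tfrac12\mathrm{pen}(\ell)-\tfrac12\mathrm{pen}(\hat\ell)+2\|d_{\hat\ell}\|^2.\end{aligned}$$

In both cases, (22) gives

$$\|\hat f_{\hat\ell}-f\|^2\le\|f-f_\ell\|^2+3\,\mathrm{pen}(\ell)+2\Theta.\tag{23}$$

*Truncation of the norm.* Let $\bar g=n^{-1}\sum_{i\le n}g^{(i)}$, and let $\bar g_{2n}$ have Fourier transform $\bar g^*1_{[-2\pi n,2\pi n]}$. Then $\|\tilde g-\bar g_{2n}\|\le E_{2n}\le3(A+1)$.

Let $k$ be the Fejér density, with $k^*(u)=(1-|u|/(2\pi n))_+$. Since $k\ge0$ and $0\le f\le e^\Lambda\bar g$,

$$\|f_n\|\le2\|f\star k\|\le2e^\Lambda\|\bar g\star k\|\le2e^\Lambda\|\bar g_{2n}\|\le\widehat R.$$

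Thus $\hat f$ is the projection of $\hat f_{\hat\ell}$ on a ball that contains $f_n$, and $\|\hat f-f_n\|\le\|\hat f_{\hat\ell}-f_n\|$. Both differences are orthogonal to $f-f_n$. Hence (23) also holds for $\hat f$.

*Conclusion.* On the whole probability space, $\|\hat f\|\le\widehat R$ and $\|\tilde g\|\le\|f\|+E_{2n}$. So $\|\hat f-f\|^2\le C(1+\|f\|^2+\Xi)$. Using this on $\Omega^c$ and (23) on $\Omega$, we obtain

$$\mathbb E\|\hat f-f\|^2\le\|f-f_\ell\|^2+3\,\mathrm{pen}(\ell)+C\Big(\mathbb E\,\Xi+\|f\|^2\,\mathbb E\varepsilon^2+(1+\|f\|^2)\,\mathbb P(\Omega^c)\Big).$$

Propositions 2.3 and 3.1, together with (21), now give (15). □

### 6.6. Proof of Proposition 4.1

Realize $I_j$ as $1_{\{\upsilon_j\le p_j\}}$, with i.i.d. uniform variables $\upsilon_j$ independent of $c$. Let $S_n'$ be the $n$-th index at which $\upsilon_j\le\underline p$. Then $S_n\le S_n'$, the variable $S_n'$ is independent of $c$, and $\mathbb E(S_n')^2\le2n^2/\underline p^2$. By the Cauchy–Schwarz inequality,

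$$n^2\rho_r^2\le S_n'\sum_{j\le S_n'}(\nabla^rp_j)^4.$$

Taking expectations gives the result. □

### 6.7. Proof of Theorem 4.2

In this proof, constants may depend on all the parameters except $n$, $\Delta$ and $h$.

*Upper bound.* Let $r=\lceil\beta\rceil$. For $c\in\mathcal C(\beta,h)$, we have $p_j=\Psi((j-1)\Delta/h)$, where

$$\Psi(x)=1-\exp\Big(-\Delta\int_0^1\psi(x+y\Delta/h)\,dy\Big).$$

As $\Delta\le\Lambda/c_1$, the chain rule shows that $\Psi^{(r-1)}$ is Hölder with exponent $\beta-r+1$ and constant $C\Delta$. Hence $|\nabla^rp_j|\le C\Delta(\Delta/h)^\beta$. Also $p_j\ge e^{-\Lambda}c_0\Delta$. Proposition 4.1 gives

$$\mathbb E\rho_r^2\le C\Delta^2(\Delta/h)^{4\beta}.$$

On $\mathcal S(\alpha,R,R')$, the norm $\|f\|$ is bounded and $\|f-f_\ell\|^2\le C\ell^{-2\alpha}$. The quantity $\tau(f)$ is zero or bounded by (16). It remains to take $\ell=\lceil n^{1/(2\alpha+1)}\rceil$ in (15).

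*Lower bound of order $\Delta^2(\Delta/h)^{4\beta}$.* Fix a smooth function $\chi$, supported in $(0,1)$, with integral one. Let $\bar c=(c_0+c_1)/2$ and $s=s_0(\Delta/h)^\beta$, where $s_0>0$ is a small constant. For $\sigma\in\{-1,1\}^{\mathbb N}$, put

$$c_\sigma(t)=\bar c+s\sum_{j\ge1}\sigma_j\,\chi(t/\Delta-j+1).$$

For $0\le k\le r$, the $k$-th derivative of $x\mapsto c_\sigma(hx)-\bar c$ is bounded by $Cs_0(\Delta/h)^{\beta-k}$. The bounds for $k=r-1$ and $k=r$ show that the Hölder constant of the derivative of order $r-1$ is at most $Cs_0$. Thus $c_\sigma\in\mathcal C(\beta,h)$ for small $s_0$. For this intensity, $\lambda_j=\lambda+\sigma_jd$, where $\lambda=\bar c\Delta$ and $d=s\Delta$.

Let $\phi$ be the Cauchy density with $\phi^*(u)=e^{-y|u|}$. We choose $y$ so large that $4\int(1+u^2)^\alpha|\phi^*(u)|^2du\le R$. Take $\phi$ as the jump density, and draw the $\sigma_j$ as independent symmetric signs. The increments are then i.i.d., with characteristic function

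$$\exp\big(\lambda(\phi^*-1)\big)\cosh\big(d(\phi^*-1)\big).\tag{24}$$

We now construct a model with constant intensity that has the same increments. For $d\le1/3$, the function

$$\log\cosh\big(d(z-1)\big)=\sum_{m\ge0}b_mz^m$$

is analytic and bounded by $Cd^2$ on $|z|\le2$. Its coefficients are real and satisfy $|b_m|\le Cd^22^{-m}$ and $\sum_mb_m=0$. Define

$$\lambda'=\lambda-b_0,\qquad\tilde\phi=\frac1{\lambda'}\Big(\lambda\phi+\sum_{m\ge1}b_m\phi^{\star m}\Big).$$

The Cauchy density satisfies $\phi^{\star m}\le m\phi$, and $d^2/\lambda\le Cs_0^2$. For small $s_0$, it follows that

$$0\le\tilde\phi\le2\phi,\qquad\int\tilde\phi=1,\qquad|\tilde\phi^*|\le2|\phi^*|,\qquad\lambda'/\Delta\in[c_0,c_1].$$

So $\phi$ and $\tilde\phi$ belong to $\mathcal S(\alpha,R,R')$, provided that $R_0\ge2\int\log(2+|x|)\phi(x)\,dx$.

By construction, $\exp(\lambda'(\tilde\phi^*-1))$ equals (24). The whole sequence $(Y_j)$ thus has the same law under the mixture above as under the constant intensity $\lambda'/\Delta$ with jump density $\tilde\phi$. Every estimator therefore has maximal risk at least $\|\tilde\phi-\phi\|^2/4$.

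With $z=\phi^*(u)$, we have

$$\lambda'\big(\tilde\phi^*(u)-z\big)=\log\cosh\big(d(1-z)\big)-(1-z)\log\cosh d=-\frac{d^2}2z(1-z)+O(d^4).$$

For small $s_0$, this has modulus at least $d^2/20$ on the fixed set where $1/4\le\phi^*\le3/4$. Hence

$$\|\tilde\phi-\phi\|^2\ge\frac{d^4}{C\Delta^2}=\frac{s_0^4}C\,\Delta^2(\Delta/h)^{4\beta}.$$

*Lower bound of order $n^{-2\alpha/(2\alpha+1)}$.* This part is classical. Take $c\equiv\bar c$. The number of jumps up to time $S_n\Delta$ is a.s. a function of $N$, and its mean is at most $(1+\Lambda)n$. It is thus at most $n'=\lceil2(1+\Lambda)n\rceil$ with probability at least $1/2$.

Given an estimator $\tilde f$ and a direct sample of size $n'$ from $f$, simulate $N$ conditionally on this event, use the sample as the jumps, and apply $\tilde f$. The resulting estimator has at most twice the risk of $\tilde f$. It suffices, then, to treat direct observations.

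Choose a smooth, compactly supported density $\phi_0$, positive on $[0,1]$, and so spread out that its Sobolev integral is at most $R/4$. With $\ell=\lceil n^{1/(2\alpha+1)}\rceil$, consider

$$\phi_0(x)+s_1\ell^{-\alpha}\sum_{k=0}^{\ell-1}\sigma_k\chi'(\ell x-k),\qquad\sigma\in\{-1,1\}^\ell.$$

For each integer $m\geq0$, the perturbation has Sobolev norm of order $m$ at most $C_ms_1\ell^{m-\alpha}$. By interpolation, its norm of order $\alpha$ is at most $Cs_1$. For small $s_1$ and large $R_0$, these functions are therefore densities in $\mathcal S(\alpha,R,R')$.

Changing one sign gives a squared $L^2$ distance of order $\ell^{-2\alpha-1}$ and a $\chi^2$ divergence of at most $C\ell^{-2\alpha-1}\le C/n'$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $\ell^{-2\alpha}/C$.

The larger of the two lower bounds is at least half their sum, which completes the proof. □

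## 7. Appendix

**Lemma 7.1.** *Let $d\ge0$ be an integer and let $\mathcal F_j=\sigma(I_1,\dots,I_j)$. Let $H_j\in[0,1]$ be $\mathcal F_{j-1}$-measurable. Let $T_j\in[0,1]$ be a function of $I_j,\dots,I_{j+d}$ such that $\mathbb ET_j\le\vartheta p_{j+d}$. Then*

$$\mathbb E\Big(\sum_{j\le S_n}H_j(T_j-\mathbb ET_j)\Big)^2\le(2d+1)(n+d)\vartheta,\qquad\mathbb E\Big(\sum_{(S_n-d)_+<j\le S_n}T_j\Big)^2\le d(n+d)\vartheta.$$

*Proof.* The event $\{j\le S_n\}$ belongs to $\mathcal F_{j-1}$, which is independent of $T_j$. By Proposition 2.1,

$$\mathbb E\sum_{j\le S_n}T_j^2\le\vartheta\,\mathbb E\sum_{j\le S_n}p_{j+d}\le\vartheta(n+d).$$

The second bound follows from the Cauchy–Schwarz inequality.

For the first, let $\Gamma_j=1_{\{j\le S_n\}}H_j(T_j-\mathbb ET_j)$. This variable is $\mathcal F_{j+d}$-measurable and centered given $\mathcal F_{j-1}$. Hence $\mathbb E\Gamma_j\Gamma_{j'}=0$ when $|j-j'|>d$. For every $J$,

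$$\mathbb E\Big(\sum_{j\le J}\Gamma_j\Big)^2\le(2d+1)\sum_j\mathbb E\Gamma_j^2\le(2d+1)(n+d)\vartheta.$$

Let $J\to\infty$ and apply Fatou's lemma. □

The second lemma is the integrated form of Talagrand's inequality, derived from Klein and Rio (2005). It is Lemma 8.1 of Comte *et al.* (2014) with $\epsilon^2=1/2$.

**Lemma 7.2.** *Let $\zeta_1,\dots,\zeta_n$ be independent, and let $\mathcal T$ be a countable class of measurable real functions bounded in modulus by $b$. Put $E=\sup_{t\in\mathcal T}|n^{-1}\sum_i(t(\zeta_i)-\mathbb Et(\zeta_i))|$. Suppose that $\mathbb EE\le H$ and $\sup_{t\in\mathcal T}n^{-1}\sum_i\mathrm{Var}\,t(\zeta_i)\le v$. Then, for a numerical constant $C$,*

$$\mathbb E(E^2-4H^2)_+\le C\Big(\frac vne^{-nH^2/(Cv)}+\frac{b^2}{n^2}e^{-nH/(Cb)}\Big).$$
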